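# Optimal scaling for the random walk Metropolis with momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much momentum can speed up a coordinate of the random walk Metropolis on a smooth product target in dimension $d\to\infty$. The algorithms considered start in equilibrium and alternate an involutive Metropolis step with an arbitrary invariant update of auxiliary variables. For Gaussian increments with any fixed or random scale, we prove that no such algorithm moves a coordinate on a time scale shorter than $d/\log d$, and we bound the speed on that scale. An explicit algorithm, which reflects its momentum using the gradient, has a Langevin diffusion limit that attains the bound. The optimal acceptance rate is $0.317$, in place of $0.234$. The gain does not extend to the log-density. If the momentum update ignores the position, as in the guided walk, then the average coordinate still needs order $d$ iterations, and for the standard Gaussian target the optimal reversible speed cannot be doubled.

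## 1 Introduction

The random walk Metropolis needs only evaluations of the target density, and in return it explores slowly. In high dimensions the cost is known precisely. For a product target each coordinate follows a Langevin diffusion on a time scale of $d$ iterations, and the diffusion is fastest when $23.4\%$ of proposals are accepted [18].

The standard remedy for slow diffusive motion is momentum. Horowitz [14], Gustafson [11] and Diaconis, Holmes and Neal [6] let the chain keep its direction until a proposal is rejected. Liu, Zhou and Livingstone [15] compared the guided walk of [11] with the random walk Metropolis on $\mathbb R$. They showed that momentum doubles the polynomial rate of convergence when the tails are polynomial, whereas far out in light tails it only doubles the speed of travel. They also observed that extensions of the guided walk to $\mathbb R^d$, such as those in [12], have performed poorly.

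This raises the question of whether the extensions tried so far are at fault, or whether no good one exists. Comparison theorems [1, 9] bound what can be lost by adding momentum, and not what can be gained. The square-root limit for lifted chains [5] would allow the time scale $d$ to fall to $\sqrt d$. Dubail [7] recently proved convergence bounds for one persistent Metropolis chain on log-concave targets. At the usual step size they improve on the reversible bounds only by a constant, and he leaves open whether the dependence on dimension could be better. A constant gain has also been computed for one momentum version of tempering [19]. We know of no scaling result that optimises over the way in which the momentum is updated.

We give such a result here. Section 2 defines the class of algorithms, following the two-cycle construction described in [15], and bounds the mean squared displacement of all its members. Section 3 contains the main results, which concern smooth product targets in equilibrium. For Gaussian increments the shortest possible time scale for a coordinate is $d/\log d$. We find the largest speed on that scale and construct an algorithm that achieves it. The best momentum therefore gains a factor of about $0.73\log d$ over the best-tuned random walk Metropolis, and does so at acceptance rate $0.317$. The optimal algorithm uses the gradient to update its momentum. We then show that when the update ignores the position, the gain for the average coordinate is bounded.

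## 2 Metropolis–Hastings & momentum updates

Let $\pi(x)=e^{-U(x)}$ be a positive probability density on $\mathbb R^d$. Let $Q$ be a proposal kernel that adds to $x$ an independent increment with a symmetric law. For a proposed move from $x$ to $y$ put
$$
\Delta=U(y)-U(x),\qquad \alpha=\min(1,e^{-\Delta}),\qquad \rho=1-e^{-|\Delta|}.
$$
Thus $\rho$ is the rejection probability of whichever of the moves $x\to y$ and $y\to x$ goes uphill.

**Definition 2.1.** A *momentum scheme* for $(\pi,Q)$ consists of a standard Borel space $\mathsf P$ together with a probability measure $\mu$, a measurable involution $T$ and Markov kernels $K_1,K_2,\dots$ on $\mathbb R^d\times\mathsf P$. Writing $\xi=(x,p)$, and $y$ for the position component of $T\xi$, we require that

1. under $\mu$ the pair $(x,y)$ has law $\pi(dx)Q(x,dy)$;
2. the image of $\mu$ under $T$ has density $e^{-\Delta}$ with respect to $\mu$;
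3. each $K_n$ preserves $\mu$ and leaves $x$ unchanged.

Iteration $n$ replaces $\xi$ by $T\xi$ with probability $\alpha$, using a fresh uniform variable, and then applies $K_n$. The chain is always started from $\mu$, and $X_n$ denotes its position after $n$ iterations.

The usual construction takes
$$
\mu=\pi\otimes\nu,\qquad T(x,p)=(x+\zeta(p),\iota p), \tag{1}
$$
where $\iota$ is a $\nu$-preserving involution, $\zeta\circ\iota=-\zeta$, and $\zeta(p)$ has the increment law under $\nu$. If $K_n$ redraws $p$, we obtain the random walk Metropolis. If $p$ is a sign and a step length, $\iota$ flips the sign, and $K_n$ flips the sign and redraws the length, we obtain the guided walk. Autoregressive refreshment and the persistent chain of [7] are further examples. In general $p$ may have any dimension, and $K_n$ may be non-reversible and may use any information about $x$ and $\pi$.

The following inequality is our tool for upper bounds.

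**Proposition 2.2.** *Let $g:\mathbb R^d\to\mathbb R$ be bounded and measurable, and put $\omega=\sup g-\inf g$ and $b=g(y)-g(x)$. Every momentum scheme for $(\pi,Q)$ satisfies*
$$
\mathbb E\big[(g(X_n)-g(X_0))^2\big]\le 2n\int \alpha\,\min\Big(\frac{b^2}{\rho},\ \omega|b|\Big)\,\pi(dx)Q(x,dy), \tag{2}
$$
*where the minimum is read as $\omega|b|$ when $\rho=0$.*

*Proof.* Norms and inner products are those of $L^2(\mu)$. Put $Du=u\circ T-u$, so that the accept/reject step is $Mu=u+\alpha Du$. By condition 2 and the identity $\Delta\circ T=-\Delta$, the measure $m=\alpha\mu$ is $T$-invariant. Hence for bounded $u$ and $v$,
$$
\langle v,u-Mu\rangle=\tfrac12\int Dv\,Du\,dm .
$$
In particular $M$ preserves $\mu$. Since $(1-\alpha)+(1-\alpha\circ T)=\rho$, we also have
$$
\|u\|^2-\|Mu\|^2=\int\big[M(u^2)-(Mu)^2\big]d\mu=\int(1-\alpha)(Du)^2dm=\tfrac12\int\rho\,(Du)^2dm. \tag{3}
$$

Set $u_0=g$, and for $0\le k<n$ set $v_k=K_{n-k}u_k$ and $u_{k+1}=Mv_k$. Condition 3 gives $\langle g,v_k\rangle=\langle g,u_k\rangle$ and $\|v_k\|\le\|u_k\|$. The left side of (2) equals $2a$, where
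$$
a=\langle g,g-u_n\rangle=\sum_{k<n}\langle g,v_k-Mv_k\rangle=\sum_{k<n}\tfrac12\int b\,Dv_k\,dm .
$$
By (3),
$$
\sum_{k<n}\tfrac12\int\rho\,(Dv_k)^2dm\le\|g\|^2-\|u_n\|^2=2a-\|g-u_n\|^2\le2a .
$$

Let $\mathcal A=\{|b|<\omega\rho\}$, $a_1=\frac12\int_{\mathcal A}b^2\rho^{-1}dm$ and $a_2=\frac12\int_{\mathcal A^c}\omega|b|\,dm$. The Cauchy–Schwarz inequality on $\mathcal A$, and the bound $|Dv_k|\le\omega$ on its complement, give
$$
a\le\sqrt{2na_1a}+na_2\le \tfrac a2+n(a_1+a_2).
$$
So $2a\le4n(a_1+a_2)$, which is (2). ∎

**Remark 2.3.** Telescoping the lost norm in this way is the idea behind Gao's union bound for products of projections [10]. The weight $1/\rho$ is consistent with both one-dimensional findings of [15]. In light tails $\rho\approx1$, so the bound is about twice the squared displacement of a random walk. In polynomial tails $\rho$ is of order $1/|x|$, which permits ballistic motion over distances of order $|x|$.

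One consequence is a version with momentum of a limitation found by Caracciolo, Pelissetto and Sokal [4] for reversible Metropolis chains.

**Corollary 2.4.** *Every momentum scheme satisfies $\mathbb E[(U(X_n)-U(X_0))^2]\le4n$.*

*Proof.* Apply (2) to truncations of $U$, for which $|b|\le|\Delta|$, and use Fatou's lemma. By the $T$-invariance of $m$, the resulting bound is
$$
2n\int\frac{\Delta^2}{\rho}\,dm=4n\int_{\Delta>0}\frac{\Delta^2}{e^\Delta-1}\,d\mu\le4n. \qquad ∎
$$

For a product target whose factors have log-density of finite variance, $U$ has variance proportional to $d$. The log-density therefore needs order $d$ iterations to decorrelate under any scheme, and in particular under the chain of [7]. Individual coordinates can do better, as we show next.

## 3 Random & guided walk Metropolis on $\mathbb R^d$

We work under the following condition.

**Assumption 3.1.** The target is $\pi(x)=\prod_{i=1}^df(x_i)$, where $f=e^{-V}$ is a probability density on $\mathbb R$, $V\in C^3$, and $V''$ and $V'''$ are bounded.

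Put $I=\int (V')^2f$, which is positive and finite by Lemma A.1. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $X_{n,i}$ for the $i$th coordinate of $X_n$. A sequence of schemes, indexed by $d$, has a *Langevin limit with speed $v>0$ on the time scale $n_d$* if the finite-dimensional distributions of $(X_{\lfloor tn_d\rfloor,1})_{t\ge0}$ converge to those of the solution of
$$
dY_t=-\tfrac v2V'(Y_t)\,dt+\sqrt v\,dB_t,\qquad Y_0\sim f. \tag{4}
$$

The reversible benchmark is classical.

**Proposition 3.2** (Roberts, Gelman & Gilks [18]). *Under Assumption 3.1, the random walk Metropolis with increments $N(0,\ell^2d^{-1}\mathrm{Id})$ has a Langevin limit with speed $2\ell^2\Phi(-\ell\sqrt I/2)$ on the time scale $d$. Its acceptance rate tends to $2\Phi(-\ell\sqrt I/2)$. The largest speed is approximately $1.33/I$, and occurs at an acceptance rate of approximately $0.234$.*

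With momentum, the role of this speed function is taken by
$$
h(\ell)=\frac{2\ell}{\sqrt I}\,\phi\Big(\frac{\ell\sqrt I}{2}\Big).
$$
It has a unique maximum at $\ell=2/\sqrt I$, where it equals $h^*=4\phi(1)/I\approx0.968/I$.

### 3.1 An upper bound on the speed

We allow increments $S_dZ$, where $Z\sim N(0,\mathrm{Id})$ and $S_d>0$ is an independent scale with an arbitrary law. This covers every fixed step size, randomised step sizes, and heavy-tailed multivariate Student increments.

**Theorem 3.3.** *Let Assumption 3.1 hold, and let $g\in C^1(\mathbb R)$ be bounded with bounded derivative. There are numbers $\varepsilon_d\to0$, depending only on $V$ and $g$, such that every momentum scheme with increments $S_dZ$ satisfies, for all $n\geq1$,*
$$
\mathbb E\big[(g(X_{n,1})-g(X_{0,1}))^2\big]\le\frac{n\log d}{d}\Big(\mathbb E\big[h(\sqrt d\,S_d)\big]\int(g')^2f+\varepsilon_d\Big).
$$

*Proof.* See Appendix A.1. ∎

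Taking $g=\arctan$ shows that $X_{n,1}-X_{0,1}\to0$ in probability whenever $n=o(d/\log d)$.

### 3.2 The reflected walk

We now construct a scheme that attains the bound, including its constant. Fix $\ell>0$ and set
$$
\sigma=\frac{\ell}{\sqrt d},\qquad N=\Big\lceil\frac{\sqrt d}{(\log d)^6}\Big\rceil,\qquad R_xz=2\,\frac{\nabla U(x)\cdot z}{|\nabla U(x)|^2}\,\nabla U(x)-z,
$$
with $R_xz=-z$ if $\nabla U(x)=0$. The *reflected walk* has momentum $z\sim N(0,\mathrm{Id})$ and involution $T(x,z)=(x+\sigma z,-z)$. The update $K_n$ replaces $z$ by $R_xz$, unless $n$ is a multiple of $N$, in which case it redraws $z$. Since $R_x$ is orthogonal, this is a momentum scheme, and it treats all coordinates alike.

After an acceptance the direction of travel is reflected in the level set of $U$ through the new point. Up to a shift by half a step, this is the Hug integrator of Ludkin and Sherlock [16]. They accept or reject a whole trajectory at once, whereas here every step is tested and a rejection reverses the path.

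**Theorem 3.4.** *Under Assumption 3.1, the process $(X_{\lfloor td/\log d\rfloor,1})_{t\ge0}$ of the reflected walk converges weakly in the Skorokhod topology to the diffusion (4) with $v=h(\ell)$.*

*Proof.* Lemmas A.2–A.4 identify the generator of the chain observed every $N$ iterations. These lemmas and the passage to the limit are in Appendix A.2. ∎

The logarithm arises as follows. Along a reflected path the potential alternates, almost exactly, between two values that differ by $|\Delta|$. When $|\Delta|$ is small the walk keeps its direction for about $1/|\Delta|$ steps, so that $N$ iterations produce a mean squared displacement of about $2N/|\Delta|$ squared steps. The law of $\Delta$ has a positive density at zero, and averaging over it gives order $N\log N$. Rare long flights cause the same marginal superdiffusion in the infinite-horizon Lorentz gas [2].

Together the two theorems solve the optimal scaling problem for this class.

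**Corollary 3.5.** *Under Assumption 3.1, consider sequences of momentum schemes with increments $S_dZ$.*

1. *None has a Langevin limit on a time scale $o(d/\log d)$.*
2. *The largest speed of a Langevin limit on the time scale $d/\log d$ is $h^*$.*
3. *For every sequence attaining $h^*$, the acceptance rate tends to $2\Phi(-1)\approx0.317$.*

*Proof.* For $g\in C_c^\infty$, the diffusion (4) satisfies $\mathbb E(g(Y_t)-g(Y_0))^2=tv\int(g')^2f+o(t)$ as $t\to0$. If it is the limit on a time scale $n_d=O(d/\log d)$, then Theorem 3.3 gives
$$
v\le\liminf_{d\to\infty}\frac{n_d\log d}{d}\,\mathbb E\big[h(\sqrt d\,S_d)\big].
$$
This proves the first claim, and with Theorem 3.4 the second. If $n_d=d/\log d$ and $v=h^*$, then $\sqrt d\,S_d\to2/\sqrt I$ in probability. By the central limit theorem $\Delta$ then converges in law to $N(2,4)$, so $\mathbb E\alpha\to2\Phi(-1)$. ∎

### 3.3 Blind momentum updates

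Call a scheme *blind* if it has the form (1) and each $K_n$ acts on $p$ through a $\nu$-preserving kernel that does not depend on $x$. The guided walk and the chain of [7] are blind. In this subsection the increment law is any symmetric law, so coordinatewise guided walks are included.

**Theorem 3.6.** *Under Assumption 3.1 there is a constant $C$, depending only on $V$, such that every blind scheme satisfies*
$$
\sum_{i=1}^d\mathbb E\min\big((X_{n,i}-X_{0,i})^2,1\big)\le Cn.
$$
*If all coordinate processes have the same law and there is a Langevin limit with speed $v$ on the time scale $d$, then $v\le8(\log2)/I$.*

*For the standard Gaussian target, every blind scheme satisfies*
$$
\mathbb E|X_n-X_0|^2\le16\phi(0)^2\,n<2.55\,n,
$$
*and the bound on the speed improves to $v\le16\phi(0)^2$.*

*Proof.* See Appendix A.3. ∎

These bounds are about $4.2$ and $1.92$ times the optimal speed in Proposition 3.2. They hold because a blind scheme learns about its position only through one accept/reject bit per iteration.

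## 4 Discussion

For the algorithms of Definition 2.1 on product targets, momentum does not remove random walk behaviour in high dimensions. With Gaussian increments and the best possible update, it speeds up a coordinate by a factor asymptotic to $c\log d$, with $c\approx0.73$. With a blind update the gain is bounded. This offers an explanation of the poor performance of multivariate guided walks noted in [15].

The reflected walk serves to show that the bound is exact, and is not a practical proposal. An algorithm with access to gradients does far better by using them in the proposal, and the exponent $6$ in our choice of $N$ is only a convenience for the proof. By Corollary 2.4 the logarithmic gain does not apply to all functions of the state.

Two known devices fall outside Definition 2.1. One is delayed rejection, as in the discrete bouncy particle sampler [20]. The other is Neal's retention of the uniform variable between accept/reject decisions [17], which Bou-Rabee [3] has used to accelerate Metropolis-adjusted kinetic Langevin dynamics. Our results say nothing about these. The exact optimal speed among blind schemes also remains open.

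## Appendix A: Proofs of Section 3

Throughout, $\lambda=\log d$ and Assumption 3.1 holds. The constants $c,C>0$, and those implicit in $O(\cdot)$, may depend on $V$ and $g$, and in Appendix A.2 also on $\ell$. We begin with some standard facts. Put
$$
A(t)=\int\sqrt{f(x)f(x+t)}\,dx.
$$

**Lemma A.1.** *If $X\sim f$, then $V'(X)$ is centred and sub-Gaussian, and $\mathbb EV''(X)=I\in(0,\infty)$. Moreover*
$$
c\min(t^2,1)\le1-A(t)\le It^2/8,\qquad \lim_{t\to0}\frac{1-A(t)}{t^2}=\frac I8 .
$$

*Proof.* Let $L=\sup|V''|$. Integrating $f(x-t)\ge f(x)e^{tV'(x)-Lt^2/2}$ gives $\mathbb Ee^{tV'(X)}\le e^{Lt^2/2}$ for all $t$. Integration by parts gives $\mathbb EV''(X)=I$, and $I>0$ because $V$ is not constant.

Next, $1-A(t)=\frac12\|\sqrt{f(\cdot+t)}-\sqrt f\|_2^2$ and $\|(\sqrt f)'\|_2^2=I/4$, which gives the upper bound and the limit. The lower bound follows because $A$ is continuous, vanishes at infinity, and is less than one for $t\ne0$. ∎

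### A.1 Proofs of Subsection 3.1

*Proof of Theorem 3.3.* Let $\Psi(\sigma)$ be twice the integral in (2) for increments $\sigma Z$ and the function $x\mapsto g(x_1)$. Put $\ell=\sigma\sqrt d$ and $\mathcal E=\int(g')^2f$. By Proposition 2.2 it suffices to show that
$$
\Psi(\sigma)\le\frac\lambda d\big(h(\ell)\mathcal E+o(1)\big)\quad\text{uniformly in }\sigma>0. \tag{5}
$$

Write $\Delta=\sum_iW_i$, where $W_i=V(x_i+\sigma Z_i)-V(x_i)$, and put $\beta=\mathbb Ee^{-W_1/2}=\mathbb EA(\sigma Z_1)$. By Lemma A.1 we have $1-\beta\ge c\min(\sigma^2,1)$, and $1-\beta\sim\sigma^2I/8$ as $\sigma\to0$.

Since $\alpha=e^{-\Delta/2}e^{-|\Delta|/2}$ and $e^{|\Delta|/2}\rho=2\sinh(|\Delta|/2)\ge|\Delta|$,
$$
\Psi(\sigma)\le2\beta^d\,\tilde{\mathbb E}\,\psi_b(\Delta),\qquad\psi_b(t)=\min\big(b^2/|t|,\ \omega|b|\big).
$$
Here $\tilde{\mathbb E}$ is expectation under the law tilted by $e^{-\Delta/2}/\beta^d$. If $\sigma\ge d^{-1/4}$, this gives $\Psi(\sigma)\le2\omega^2e^{-c\sqrt d}$, and (5) holds. From now on $\sigma<d^{-1/4}$, and all $o(1)$ terms are uniform in this range.

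Under the tilted law the pairs $(x_i,y_i)$ are independent. Each has a density proportional to $\sqrt{f(x_i)f(y_i)}\,\phi((y_i-x_i)/\sigma)$, which is symmetric in its arguments. Hence the $W_i$ are independent and symmetric.

Under the original law, $W_1/\sigma\to Z_1V'(x_1)$ and $b/\sigma\to Z_1g'(x_1)$ in every $L^p$ with $p<\infty$, as $\sigma\to0$. Also $e^{-W_1/2}/\beta\to1$ in $L^2$, because $\mathbb Ee^{-W_1}=1$ and $\beta\to1$. Therefore
$$
\tilde{\mathbb E}W_1^2=\sigma^2(I+o(1)),\qquad\tilde{\mathbb E}|W_1|^3\le C\sigma^3,\qquad\tilde{\mathbb E}b^2=\sigma^2(\mathcal E+o(1)).
$$

Let $r^2=(d-1)\tilde{\mathbb E}W_1^2=\ell^2(I+o(1))$, and condition on $(x_1,y_1)$. The function $\psi_b$ has total variation at most $2\omega|b|$. By the Berry–Esseen theorem, replacing $\sum_{i\ge2}W_i$ by an $N(0,r^2)$ variable changes the conditional expectation of $\psi_b(\Delta)$ by at most $C|b|/\sqrt d$.

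The superlevel sets of $\psi_b$ are centred intervals, so removing the shift $W_1$ can only increase the Gaussian expectation. That expectation is therefore at most
$$
\frac{2\phi(0)}r\int_0^\infty e^{-t^2/(2r^2)}\psi_b(t)\,dt\le\frac{2\phi(0)}r\,b^2\Big(2+\log_+\frac{\omega r}{|b|}\Big),
$$
as is seen by splitting the integral at $|b|/\omega$ and at $r$. Now
$$
\log_+\frac{\omega r}{|b|}\le\frac\lambda2+C+\log_+\frac{\sigma}{|b|},\qquad b^2\log_+\frac\sigma{|b|}\le\sigma^2 .
$$
Averaging over $(x_1,y_1)$ and using $\sigma^2/\ell=\sigma/\sqrt d=\ell/d$, we obtain
$$
\Psi(\sigma)\le\frac\lambda d\,\ell\beta^d\Big(\frac{2\phi(0)}{\sqrt I}\,\mathcal E+o(1)\Big).
$$
Finally $\beta^d\le\exp(-\ell^2(I+o(1))/8)$, so $\ell\beta^d\le\ell e^{-\ell^2I/8}+o(1)$ uniformly in $\ell$. This proves (5). ∎

### A.2 Proofs of Subsection 3.2

Put $s=\ell\sqrt I$ and $\delta=N\lambda/d$. We take $d$ large throughout, so that $N\ge2$,
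$$
N\sigma=O(\lambda^{-6})\qquad\text{and}\qquad\delta\asymp\sigma\lambda^{-5}.
$$

We first study a walk on $\mathbb Z$. The *guided walk with potential* $u:\mathbb Z\to\mathbb R$ is the chain $(J_n,v_n)$ on $\mathbb Z\times\{\pm1\}$ that moves from $(j,v)$ to $(j+v,v)$ with probability $\min(1,e^{u(j)-u(j+v)})$, and otherwise to $(j,-v)$.

The *alternating walk* with parameter $t$ has $u=0$ at even sites and $u=t$ at odd sites. Let $m_1(t)$ and $m_2(t)$ be the first two moments of its position $J_N$ when started from $(0,+1)$. Put $\rho(t)=1-e^{-|t|}$ and $\tau(t)=\min(N,1/\rho(t))$.

**Lemma A.2.** *We have $m_2(t)\le CN\tau(t)$, and if $\rho(t)\ge1/N$ then*
$$
m_2(t)=\frac{2N}{\sinh|t|}+O\big(\sqrt N\rho(t)^{-3/2}\big). \tag{6}
$$
*If a potential satisfies $|u(j+1)-u(j)-(-1)^jt|\le\eta$ for $-N\le j<N$, then its guided walk started from $(0,+1)$ satisfies*
$$
|\mathbb EJ_N-m_1(t)|\le C\eta N\tau(t),\qquad|\mathbb EJ_N^2-m_2(t)|\le C\eta N^2\tau(t). \tag{7}
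$$

*Proof.* Consider the alternating walk from any starting state, with $t\ne0$ and $q=e^{-|t|}$. Call a site low or high according to its potential. A move from a low site is accepted with probability $q$, and a move from a high site is always accepted.

Let $M_n=J_n+v_nq/\rho$ at low sites and $M_n=J_n+v_n/\rho$ at high sites. From a high site $M$ does not change. From a low site it changes by $2v_n$ with probability $q$, and by $-2v_nq/\rho$ with probability $\rho$. So $M$ is a martingale, with conditional variance $4q/\rho$ at low sites and zero at high sites.

The probability of being at a low site at time $k$ is $1/(1+q)+c_0(-q)^k$, for some $|c_0|\le1$. Hence
$$
\mathbb E(M_n-M_0)^2=\frac{4q}{\rho}\Big(\frac n{1+q}+O(1)\Big).
$$
Since $|M_n-J_n|\le1/\rho$ and $4q/(\rho(1+q))=2/\sinh|t|$, this gives (6). Combined with $|J_n-J_0|\le n$, it also gives
$$
|\mathbb E(J_n-J_0)|\le2\tau,\qquad\mathbb E(J_n-J_0)^2\le CN\tau\qquad(n\le N) \tag{8}
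$$
from every starting state. For $t=0$, (8) is trivial.

Let $P$ and $\bar P$ be the kernels of the given walk and the alternating walk. For $|j|<N$ and any function $\chi$,
$$
|(P-\bar P)\chi(j,v)|\le\eta\,|\chi(j+v,v)-\chi(j,-v)|.
$$
Take $\chi=\bar P^n\chi_0$ with $n<N$. By (8), the right side is at most $C\eta\tau$ when $\chi_0(j,v)=j$, and at most $C\eta N\tau$ when $\chi_0(j,v)=j^2$. The identity
$$
P^N-\bar P^N=\sum_{k<N}P^k(P-\bar P)\bar P^{N-1-k}
$$
now gives (7). ∎

We next describe a block of $N$ iterations of the reflected walk, starting from $(x,z)\sim\mu$. The map
$$
\Theta(x,z)=(x+\sigma z,\,-R_{x+\sigma z}z)
$$
is a bijection that preserves Lebesgue measure and $|z|$. For $j\in\mathbb Z$ put $(x^{(j)},z^{(j)})=\Theta^j(x,z)$. Since $R_x$ is an involution,
$$
x^{(j+1)}=x^{(j)}+\sigma z^{(j)},\qquad x^{(j-1)}=x^{(j)}+\sigma R_{x^{(j)}}z^{(j)}. \tag{9}
$$

Identify $(j,+1)$ with $(x^{(j)},z^{(j)})$, and $(j,-1)$ with $(x^{(j)},R_{x^{(j)}}z^{(j)})$. Until the momentum is redrawn, the reflected walk is exactly the guided walk on $\mathbb Z$ with potential $j\mapsto U(x^{(j)})$, started from $(0,+1)$. Replacing $z$ by $R_xz$ replaces $x^{(j)}$ by $x^{(-j)}$.

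Let $y_j$ be the first coordinate of $x^{(j)}$, and define
$$
\Delta_j=U(x^{(j+1)})-U(x^{(j)}),\qquad w=\tfrac12(z-R_xz)_1,\qquad G=\frac{s^2}2+\sigma\sum_{i\ge2}V'(x_i)z_i .
$$
Let $\mathcal X$ be the set of $x$ with $|\nabla U(x)|_\infty\le\lambda$ and $\big||\nabla U(x)|^2-dI\big|\le\lambda\sqrt d$.

**Lemma A.3.** *Let $g\in C_c^\infty(\mathbb R)$. There is a set $\mathcal O\subset\mathcal X\times\mathbb R^d$ with $\mu(\mathcal O^c)\le e^{-c\lambda^2}$ on which $|w|\le C\lambda$ and $|\Delta_0-G|\le1/N$, and on which, for $|j|\le N$,*
$$
|\Delta_j-(-1)^j\Delta_0|\le CN\lambda^4/d,\qquad|y_j-y_0|\le C\lambda^{-5}, \tag{10}
$$
$$
g(y_j)-g(y_0)=j\sigma w\,g'(y_0)+\frac{j^2\sigma^2}2\big(z_1^2g''(y_0)-V'(y_0)g'(y_0)\big)+O\big(\sigma^2\lambda^2+j^2\sigma^2\lambda^{-3}\big). \tag{11}
$$

*Proof.* *Step 1: a single point.* Write $\nabla U$ and $H$ for the gradient and Hessian of $U$ at $x$. Let $\mathcal G$ be the set of $(x,z)$ such that $x\in\mathcal X$, $|z|_\infty\le\lambda$,
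$$
\max\big(|z\cdot Hz-dI|,\ |\nabla U\cdot z|,\ |\nabla U\cdot Hz|\big)\le\lambda\sqrt d,
$$
and
$$
|U(x+\sigma z)-U(x-\sigma z)-2\sigma\nabla U\cdot z|\le\lambda^4/d. \tag{12}
$$

By Lemma A.1, sub-Gaussian tail bounds and Bernstein's inequality, the conditions other than (12) fail with probability at most $e^{-c\lambda^2}$. The expression in (12) is a sum over $i$ of terms that are odd in $z_i$ and bounded by $C\sigma^3|z_i|^3$. Hoeffding's inequality, applied given $x$ and the $|z_i|$ on the event $|z|_\infty\le\lambda$, gives the same bound for (12). So $\mu(\mathcal G^c)\le e^{-c\lambda^2}$.

On $\mathcal G$, Taylor's theorem gives
$$
U(x+\sigma z)-U(x)=\sigma\nabla U\cdot z+\frac{s^2}2+O\Big(\frac{\lambda^3}{\sqrt d}\Big)=O(\lambda). \tag{13}
$$
In particular $|\Delta_0-G|\le C\lambda^3/\sqrt d\le1/N$. Put $a=\nabla U\cdot z/|\nabla U|^2=O(\lambda/\sqrt d)$. Then $w=z_1-aV'(x_1)=z_1+O(\lambda^2/\sqrt d)$.

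We have $x+\sigma R_xz=x-\sigma z+2\sigma a\nabla U$, and so
$$
U(x+\sigma R_xz)=U(x-\sigma z)+2\sigma a\,\nabla U\cdot\nabla U(x-\sigma z)+O(\lambda^2/d).
$$
Moreover
$$
\nabla U\cdot\nabla U(x-\sigma z)=|\nabla U|^2-\sigma\nabla U\cdot Hz+O(\lambda^3)=|\nabla U|^2+O(\lambda^3).
$$
Since $\sigma a=O(\lambda/d)$, these estimates and (12) yield
$$
|U(x+\sigma R_xz)-U(x+\sigma z)|\le C\lambda^4/d. \tag{14}
$$

*Step 2: the whole orbit.* Let $\mathcal O$ be the event that $(x^{(j)},z^{(j)})\in\mathcal G$ for all $|j|\le N$. By (9) and (14), if the $j$th point lies in $\mathcal G$ then
$$
|\Delta_j+\Delta_{j-1}|=|U(x^{(j+1)})-U(x^{(j-1)})|\le C\lambda^4/d. \tag{15}
$$

Fix $0<|j|\le N$. Suppose that the $j$th point is outside $\mathcal G$, while all points from index $0$ up to but excluding $j$ are inside. By (13) and (15), $|U(x^{(j)})-U(x)|\le C\lambda$. The density of $\mu$ at $(x,z)$ is then at most $e^{C\lambda}$ times its density at $\Theta^j(x,z)$. Since $\Theta^j$ preserves Lebesgue measure, this event has probability at most $e^{C\lambda}\mu(\mathcal G^c)$. Summing over $j$ gives $\mu(\mathcal O^c)\le e^{-c\lambda^2}$, with a smaller $c$.

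On $\mathcal O$, the first bound in (10) follows from (15). The second follows from $|y_j-y_0|\le|j|\sigma\lambda$.

*Step 3: the first coordinate.* Let $a_j$ be the value of $a$ at the $j$th point. By (9),
$$
y_{j+1}-2y_j+y_{j-1}=2\sigma a_jV'(y_j).
$$
By (13), (10) and the identity $dI=s^2/\sigma^2$,
$$
2\sigma a_j=\sigma^2\Big((-1)^j\frac{2\Delta_0}{s^2}-1+O\big(\lambda^3/\sqrt d\big)\Big).
$$
We also have $V'(y_j)=V'(y_0)+O(\lambda^{-5})$, $|V'(y_0)|\le\lambda$ and $\Delta_0=O(\lambda)$. Hence
$$
y_{j+1}-2y_j+y_{j-1}=\sigma^2V'(y_0)\Big((-1)^j\frac{2\Delta_0}{s^2}-1\Big)+O(\sigma^2\lambda^{-4}).
$$

The sequence $(1-(-1)^j)/4$ is even and bounded, vanishes at $0$, and has second difference $(-1)^j$. Since $(y_1-y_{-1})/2=\sigma w$, summing twice gives
$$
y_j-y_0=j\sigma w-\tfrac12j^2\sigma^2V'(y_0)+O(\sigma^2\lambda^2+j^2\sigma^2\lambda^{-4}).
$$
In particular $y_j-y_0=j\sigma(z_1+O(\lambda^{-4}))$. Therefore
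$$
(y_j-y_0)^2=j^2\sigma^2(z_1^2+O(\lambda^{-3})),\qquad|y_j-y_0|^3=O(j^2\sigma^2\lambda^{-3}).
$$
A Taylor expansion of $g$ now gives (11). ∎

**Lemma A.4.** *Let $g\in C_c^\infty(\mathbb R)$ and $\mathcal Lg=\frac12h(\ell)(g''-V'g')$. The function*
$$
\Gamma(x)=\mathbb E[g(X_{N,1})-g(x_1)\mid X_0=x]
$$
*satisfies $\int|\Gamma(x)-\delta\mathcal Lg(x_1)|\,\pi(dx)=o(\delta)$.*

*Proof.* Let $e_1(x,z)$ and $e_2(x,z)$ be the first two moments of the index $J_N$ given $(x,z)$. Every quantity below has $L^2(\mu)$ norm at most polynomial in $d$. By Lemma A.3, we may therefore insert or remove the indicators of $\mathcal O$ and $\mathcal X$ at a cost of $o(\delta)$ in $L^1$.

By (10), Lemma A.2 applies on $\mathcal O$ with $t=\Delta_0$ and $\eta=CN\lambda^4/d$, so that $\eta N=O(\lambda^{-8})$. It applies with the same $t$ to the reversed orbit, whose potential has increments $-\Delta_{-j-1}$. Thus on $\mathcal O$,
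$$
|e_1(x,z)-e_1(x,R_xz)|\le C\lambda^{-8}\tau(\Delta_0),\qquad|e_2(x,z)-m_2(\Delta_0)|\le C\lambda^{-8}N\tau(\Delta_0). \tag{16}
$$

*Step 1: averaging over $\Delta_0$.* Define
$$
F(t)=\frac{2N}{|t|}\mathbf 1\{N^{-1}\le|t|\le1\},\qquad\bar F(t)=N+\min\big(N^2,\sqrt N|t|^{-3/2}\big).
$$
If $|t-t'|\le1/N$, then
$$
\tau(t)\le1+2\min(N,1/|t'|),\qquad|m_2(t)-F(t')|\le C\bar F(t'). \tag{17}
$$
The first bound follows from $1/\rho(t)\le1+1/|t|$. The second is trivial when $|t'|\le4/N$. Otherwise it follows from (6), from $1/\sinh|t|=1/|t|+O(1)$, and from $N\big||t|^{-1}-|t'|^{-1}\big|\le2|t'|^{-2}\le2\sqrt N|t'|^{-3/2}$.

Given $x\in\mathcal X$, the variable $G$ is Gaussian and independent of $z_1$. Its mean is $s^2/2$ and its variance is $s^2+o(1)$, uniformly in $x$. Its density is therefore uniformly bounded and Lipschitz, with value $\phi(s/2)/s+o(1)$ at zero. Since $\log N\sim\lambda/2$,
$$
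\mathbb E[F(G)\mid x]=N\lambda\Big(\frac{2\phi(s/2)}s+o(1)\Big), \tag{18}
$$
$$
\mathbb E[\bar F(G)\mid x]\le CN,\qquad\mathbb E[\min(N,1/|G|)\mid x]\le C\lambda. \tag{19}
$$
As $|\Delta_0-G|\le1/N$ on $\mathcal O$, we obtain $\mathbb E[\tau(\Delta_0);\mathcal O]\le C\lambda$ and $\mathbb E[e_2;\mathcal O]\le CN\lambda$.

*Step 2: the three terms of (11).* Put $j=J_N$ in (11) and take the conditional expectation given $x$. The remainder has $L^1$ norm $O(\sigma^2\lambda^2+\sigma^2N\lambda^{-2})=o(\delta)$.

For the linear term, $R_x$ preserves the law of $z$ and changes the sign of $w$. Hence
$$
\mathbb E[we_1\mid x]=\tfrac12\mathbb E\big[w\,(e_1(x,z)-e_1(x,R_xz))\mid x\big].
$$
By (16), the contribution of this term has $L^1$ norm $O(\sigma\cdot\lambda\cdot\lambda^{-8}\cdot\lambda)+o(\delta)=o(\delta)$.

In the quadratic term, the coefficient of $j^2$ is at most $C\sigma^2(1+z_1^2)$ in absolute value, because $g$ has compact support. By (16), (17), (19) and the conditional independence of $z_1$ and $G$, replacing $e_2$ by $F(G)$ costs $O(\sigma^2N)=o(\delta)$ in $L^1$. By (18) and the same independence, what remains is
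$$
\frac{\sigma^2}2\,N\lambda\Big(\frac{2\phi(s/2)}s+o(1)\Big)\,(g''-V'g')(x_1)=\delta\,\mathcal Lg(x_1)+o(\delta),
$$
since $h(\ell)=2\ell^2\phi(s/2)/s$. ∎

*Proof of Theorem 3.4.* The momentum is redrawn every $N$ iterations, so $(X_{kN})_{k\ge0}$ is a stationary Markov chain. Put $Y_t^d=X_{N\lfloor t/\delta\rfloor,1}$. For $g\in C_c^\infty$, the process
$$
M_t^d=g(Y_t^d)-\sum_{k<\lfloor t/\delta\rfloor}\Gamma(X_{kN})
$$
is a martingale. By Lemma A.4 and stationarity, for every $t_0>0$,
$$
\mathbb E\sup_{t\le t_0}\Big|g(Y_t^d)-\int_0^t\mathcal Lg(Y_u^d)\,du-M_t^d\Big|\longrightarrow0. \tag{20}
$$

Since $V'$ is Lipschitz, $C_c^\infty$ is a core for the generator of (4) [8, Theorem 8.2.5]. It is also an algebra that strongly separates points. In this situation, (20) for all $g\in C_c^\infty$ and the initial law $Y_0^d\sim f$ imply that $Y^d$ converges weakly to (4) in the Skorokhod topology [8, Theorem 4.8.2 and Corollary 4.8.6].

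Finally, for large $d$ there are at most $d$ blocks up to time $t_0$. With probability at least $1-de^{-c\lambda^2}$ they all start in $\mathcal O$. On that event (10) gives
$$
\sup_{t\le t_0}|X_{\lfloor td/\lambda\rfloor,1}-Y_t^d|\le C\lambda^{-5},
$$
which completes the proof. ∎

### A.3 Proofs of Subsection 3.3

*Proof of Theorem 3.6.* Realise the momentum updates as random maps, and let $\mathcal R$ consist of these maps and the initial momentum. Because the scheme is blind, $\mathcal R$ is independent of $X_0$. The displacement $D=X_n-X_0$ is a function of $\mathcal R$ and the string $\theta\in\{0,1\}^n$ of accept/reject decisions, say $D=D_\theta$.

*General product targets.* We use a counting argument of the kind familiar from query lower bounds. For $u\in\mathbb R^d$ put
$$
A_d(u)=\prod_iA(u_i)=\mathbb E\sqrt{\pi(X_0+u)/\pi(X_0)}.
$$
For each fixed string $\theta$, the vector $D_\theta$ is independent of $X_0$. Summing over strings,
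$$
\mathbb E\,\frac{\sqrt{\pi(X_n)/\pi(X_0)}}{A_d(D)}\le\sum_\theta\mathbb E\,\frac{\sqrt{\pi(X_0+D_\theta)/\pi(X_0)}}{A_d(D_\theta)}=2^n.
$$

Each increment $U(X_{k+1})-U(X_k)$ is integrable and centred, because $\Delta$ is symmetric under $m=\alpha\mu$ and $\int|\Delta|\,dm\le2/e$. Jensen's inequality therefore gives
$$
\sum_{i=1}^d\mathbb E\big[1-A(X_{n,i}-X_{0,i})\big]\le\mathbb E[-\log A_d(D)]\le n\log2.
$$
The first claim follows from Lemma A.1.

If the coordinate processes have the same law and (4) is the limit on the time scale $d$, then $\mathbb E[1-A(Y_t-Y_0)]\le t\log2$. As $t\to0$, the ratio $(Y_t-Y_0)/\sqrt t$ converges in law to $N(0,v)$. Lemma A.1 and Fatou's lemma give $vI/8\le\log2$.

*The Gaussian target.* Let $\mathcal F_k$ be generated by $\mathcal R$ and the first $k$ decisions. Put $\hat x_k=\mathbb E[X_0\mid\mathcal F_k]$, so that $\hat x_0=0$.

Given $\mathcal R$ and the earlier decisions, the value of $\Delta$ at each iteration is an affine function of $X_0$. Both $\min(1,e^{-\Delta})$ and $(1-e^{-\Delta})_+$ are log-concave in $\Delta$. Hence the law of $X_0$ given $\mathcal F_k$ has a log-concave density with respect to the standard Gaussian measure.

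Hargé's inequality [13, Theorem 1.1] states that if $Y$ has such a law, then $\mathbb E\chi(Y-\mathbb EY)\le\mathbb E\chi(Z)$ for every convex $\chi$, where $Z\sim N(0,\mathrm{Id})$.

Work conditionally on $\mathcal F_k$. Let $E$ be the event that the next proposal is accepted, and let $q$ be its probability. If $q\in\{0,1\}$, then $\hat x_{k+1}=\hat x_k$. Otherwise choose $r$ with $1-\Phi(r)=q$. For every unit vector $e$,
$$
\mathbb E[e\cdot(X_0-\hat x_k)\mathbf 1_E]\le\mathbb E\big(e\cdot(X_0-\hat x_k)-r\big)_++rq\le\mathbb E(Z_1-r)_++rq=\phi(r).
$$
It follows that
$$
\mathbb E|\hat x_{k+1}-\hat x_k|^2=\frac{|\mathbb E[(X_0-\hat x_k)\mathbf 1_E]|^2}{q(1-q)}\le\frac{\phi(r)^2}{\Phi(r)(1-\Phi(r))}\le4\phi(0)^2.
$$
For the last step, compare the planar Gaussian measure of the square $[-|r|,|r|]^2$ with that of its circumscribed disc. This gives $(2\Phi(r)-1)^2\le1-e^{-r^2}$, which is the required inequality.

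Removing the conditioning and summing the martingale increments, we get $\mathbb E|\hat x_n|^2\le4\phi(0)^2n$. Since $\mathbb E|X_n|^2=\mathbb E|X_0|^2$ and $D$ is $\mathcal F_n$-measurable,
$$
\mathbb E|D|^2=-2\,\mathbb E[D\cdot\hat x_n]\le2\,(\mathbb E|D|^2)^{1/2}(\mathbb E|\hat x_n|^2)^{1/2}.
$$
Hence $\mathbb E|D|^2\le16\phi(0)^2n$. If the coordinate processes have the same law and (4) is the limit on the time scale $d$, then Fatou's lemma gives $\mathbb E(Y_t-Y_0)^2\le16\phi(0)^2t$. Letting $t\to0$ gives $v\le16\phi(0)^2$. ∎
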